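# A Stability Threshold for Particle Filter-based Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Partially Observable Markov Decision Process controlled through a Particle Filter, the common-indices method estimates the policy gradient by attaching likelihood ratios to the $N$ particles. These ratios perturb the actions, and the actions perturb the ratios in turn. We ask whether this loop is stable whenever the control loop is. It need not be, however large $N$ is. For mixing models whose exact-filter loop is stable, we compute the limiting variance at horizons $n$ proportional to $N$. It is governed by an explicit constant $\lambda$, a feedback gain minus a coalescence rate. If $\lambda<0$, the variance per time step stays bounded. If $\lambda>0$, then outside degenerate cases it grows like $e^{\lambda n/N}$, and the time-averaged gradient estimate loses mean-square consistency at $n\sim\lambda^{-1}N\log N$. A discount of order $1/N$ restores stability.

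## 1 Introduction

Take a Partially Observable Markov Decision Process (POMDP) whose **state** and **observation** are simulated by

$$x_{t+1}=F(x_t,a_t,U_t),\qquad y_t=G(x_t,a_{t-1},V_t),$$

where $(U_t)$ and $(V_t)$ are independent i.i.d. sequences, $x_1\sim\mu$, and $a_0$ is fixed. The observation has density $g(x_t,a_{t-1},\cdot)$. The **belief** $b_t$ is the law of $x_t$ given $y_{1:t}$. A **policy** chooses the action $a_t=\pi_\theta(m_t)$ from a vector of belief features $m_t=b_t(f)$, and its performance is

$$J_n(\theta)=\mathbb E\sum_{t=1}^n r(x_t,a_t).$$

We call this system, run with the true belief, the **exact loop**. The sensor and the reward may depend on the action, which amounts to storing the last action in the state.

In practice $b_t$ is replaced by a Particle Filter (PF), whose resampling step is discontinuous in $\theta$. Coquelin, Deguest and Munos (2008) get around this with the **common-indices** finite difference. The filters at $\theta\pm h$ reuse the selection indices drawn at $\theta$, and likelihood ratios along the particle paths correct for the reuse. They prove consistency as $N\to\infty$ at a fixed horizon, and recommend taking $h$ as small as possible. Related estimators are now used to differentiate PFs automatically (Ścibior & Wood, 2021; Tan et al., 2024).

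Long horizons have been studied for models without feedback. There, with $N\to\infty$ taken first, the variance of path-based estimates is of order at least $n^2/N$ for the score (Poyiadjis et al., 2011) and can be of order $n/N$ for the filter derivative (Del Moral et al., 2015). The remedies are backward recursions (Del Moral et al., 2015; Olsson & Westerborn, 2017) and discounting (Nemeth et al., 2016; Tan et al., 2024). Under feedback, there are bounds on the effect of approximating the filter itself (Du et al., 2020; Tan & Xu, 2026). Pathwise gradients are also known to explode when the controlled dynamics are chaotic (Parmas et al., 2018).

The common-indices method has a feature that these analyses do not address. The Monte Carlo error in the likelihood ratios enters the perturbed action, and that action determines the next increment of every ratio. Our question is the following: **if the exact loop is stable and $N$ is large, is the gradient estimator stable too?**

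We answer it with a sharp criterion in which $N$ does not appear. To our knowledge, both this instability and the variance law at horizons $n\asymp N$ are new. Section 2 defines the estimator, and Section 3 gives the threshold and its consequences. Section 4 solves two examples, in which the estimator explodes although the exact loop contracts along every sample path.

## 2 The common-indices estimator

### 2.1 The limit of small steps

We take $\theta$ scalar. With the indices held fixed, the perturbed run is continuously differentiable in the parameter. The finite difference therefore converges boundedly as $h\to0$, and Algorithm 1 computes its limit.

A dot denotes a derivative at fixed indices. The **score** $z_t^i$ is the derivative of the log-likelihood ratio of particle $i$. We write $\partial\pi_t$ and $\nabla\pi_t$ for the derivatives of $\pi_\theta(m)$ in $\theta$ and $m$ at $m_t$. The discount $\alpha$ equals $1$ until Section 3.3.

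> **Algorithm 1** Common-indices gradient as $h\to0$
>
> Draw $x_1,x_1^{1:N}$ independently from $\mu$. Set $\dot x_1=\dot x_1^i=0$ and $z_1^i=0$.
>
> **for** $t=1$ **to** $n$ **do**
>
> - *Weights:* observe $y_t$ and set $w_t^i\propto g(x_t^i,a_{t-1},y_t)$.
> - *Scores* ($t\ge2$): set $z_t^i=\alpha z_{t-1}^{k_t^i}+e_t^i$, where $e_t^i$ is the derivative of $\log g(x_t^i,a_{t-1},y_t)$ in the direction $(\dot x_t^i,\dot a_{t-1},\dot y_t)$.
> - *Action:* set $m_t=\sum_iw_t^if(x_t^i)$, $a_t=\pi_\theta(m_t)$ and
> $$\dot a_t=\partial\pi_t+\nabla\pi_t\sum_iw_t^i\big[\nabla f(x_t^i)\dot x_t^i+(f(x_t^i)-m_t)z_t^i\big].$$
> - *Reward:* set $\Delta_t=\partial_xr\,\dot x_t+\partial_ar\,\dot a_t$.
> - *Transition:* draw $k_{t+1}^{1:N}$ i.i.d. from $w_t$. Move the state and the selected particles by $F$ with independent noises, and update their derivatives by the chain rule.
>
> **Return** $\Delta_1,\dots,\Delta_n$.

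Thus $\Delta_n$ estimates the gradient of a terminal reward, and $\sum_t\Delta_t$ estimates $\partial J_n$.

We make one change to the original algorithm: the features are read from the weighted particles, before resampling. Our general results concern this Rao–Blackwellized read-out. The original read-out, after resampling, is treated for one model in Proposition 4.

### 2.2 Assumptions

Throughout, $C<\infty$ and $\rho<1$ are constants independent of time and of $N$. They may increase from line to line.

**(A1) Smoothness.** The state and action spaces are compact convex subsets of Euclidean spaces. The observation space is a compact Euclidean set or a torus, and the noise spaces are compact metric spaces. The functions $F,G,g,f,r,\pi$ are continuous, with jointly continuous derivatives in all arguments other than the noises, and $g>0$.

**(A2) Mixing.** The map $u\mapsto F(x,a,u)$ is a bijection onto the state space, as in simulation by inversion. The law of $F(x,a,U)$ has a positive, jointly continuous density $p(x,a,\cdot)$ with respect to a fixed probability measure. Moreover $\sup\|\partial_xF\|<1$.

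**(A3) Stability of the exact loop.** Let $R_{t,0}$ be the pathwise derivative of $a_t$ with respect to a single perturbation of $a_0$ in the exact loop. Then $\mathbb E|R_{t,0}|^2\le C\rho^{2t}$, uniformly over the state and belief at time $0$.

## 3 Stability over long horizons

Here is the heuristic behind the result. Suppose that the scores have variance $Z$ across the population. Resampling removes a fraction $\kappa/N$ of this variance at each step, as genetic drift does for a neutral trait (Moran, 1975). But $\dot a_t$ contains an empirical covariance with the scores, so it carries noise of variance proportional to $Z/N$. This noise returns to the scores and adds $\beta Z/N$ to their variance. **The loss and the gain have the same order in $N$**, so more particles cannot change which one wins.

### 3.1 The constants

Let $\eta_t$ be the predicted law of the state, which for the PF is $\frac1N\sum_i\delta_{x_t^i}$. The **record** $W_t=(x_t,V_t,a_{t-1},\eta_t)$ lies in a compact metric space, with the weak topology on $\eta_t$. It determines $g_t=g(\cdot,a_{t-1},y_t)$, $b_t\propto g_t\eta_t$ and $a_t$ continuously. The definitions below apply both to the exact loop and to the PF.

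**Backward chain.** Set

$$B_t(x',x)=\frac{g_{t-1}(x)\,p(x,a_{t-1},x')}{\eta_{t-1}\big(g_{t-1}\,p(\cdot,a_{t-1},x')\big)},\qquad B_t^*\phi(x)=\int\eta_t(dx')\phi(x')B_t(x',x),$$

and $B_{t,u}^*=B_{u+1}^*\cdots B_t^*$. The density $B_t$ lies between $1/C$ and $C$, so Doeblin's contraction gives

$$\|B_{t,u}^*\phi\|_\infty\le C\rho^{t-u}\|\phi\|_\infty\quad\text{whenever }\eta_t(\phi)=0.\tag{1}$$

Hence $\chi_u=\lim_{t\to\infty}B_{t,u}^*1$ exists as a uniform limit and lies between $1/C$ and $C$.

Consider the chain $(X_t)$ that moves backward in time with kernel $B_t(x',x)\eta_{t-1}(dx)$. Write $\mathbb Q_t$ for its law started from $X_t\sim b_t$, and $\mathbb Q$ for its law with marginals $\chi_t\eta_t$. In the exact loop these are the smoothing laws given the observations up to time $t$ and given all observations (Del Moral et al., 2010).

**Responses.** By (A2), a path determines its noises continuously. Perturb $a_s$, keeping all noises and all other actions fixed. Let $P_{t,s}$, $D_{t,s}$ and $T_{t,s}$ be the resulting derivatives of $X_t$, of $\log g(X_t,a_{t-1},y_t)$ and of $r(x_t,a_t)$, where $D_{t,s}$ includes the change in $y_t$. They are continuous functions of the path and the records between times $s$ and $t$, bounded by $C\rho^{t-s}$. Put

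$$\tilde D_{t,s}=D_{t,s}-\mathbb Q[D_{t,s}],\qquad S_s=\sum_{t>s}\tilde D_{t,s},\qquad \varphi_{t,u}=B_{t,u}^*\Big(\nabla\pi_t\,(f-m_t)\frac{g_t}{\eta_t(g_t)}\Big),$$

$$H_{t,s}=\nabla\pi_t\,\mathbb Q_t\Big[\nabla f(X_t)P_{t,s}+(f(X_t)-m_t)\sum_{s<u\le t}D_{u,s}\Big].\tag{2}$$

By (1), $|H_{t,s}|\le C\rho^{t-s}$. Define the resolvent of $H$ by $R_{s,s}=\mathrm{Id}$ and $R_{t,s}=\sum_{s\le u<t}H_{t,u}R_{u,s}$. Differentiating Bayes' formula shows that, in the exact loop, $H_{t,s}$ is the derivative of $\pi_\theta(m_t)$ in $a_s$ with the other actions fixed. So $R$ is the response in (A3).

**Stationary averages.** The exact loop has a unique stationary version indexed by $\mathbb Z$ (Lemma 1 in Appendix A), with expectation $\mathbb E_*$. Define

$$\bar a_t=\sum_{s\le t}R_{t,s}\partial\pi_s,\qquad \psi_{t,u}=\sum_{u\le s\le t}R_{t,s}\varphi_{s,u},$$

$$\bar\Delta_t=\sum_{s\le t}T_{t,s}\bar a_s,\qquad \psi^r_{t,u}=\sum_{u\le s\le t}T_{t,s}\psi_{s,u}.$$

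The functions $\psi_{t,u}$ and $\psi^r_{t,u}$ measure the influence of a sampling error at time $u$ on the action and the reward at time $t$. The three main constants are

$$\kappa=\mathbb E_*\eta_0(\chi_0^2)\ge1,\qquad I=\sum_s\mathbb E_*\big[\bar a_0^\top\mathbb Q[S_0^\top S_s]\,\bar a_s\big]\ge0,$$

$$\beta=\sum_{s,u}\mathbb E_*\eta_u\big(\psi_{0,u}^\top\mathbb Q[S_0^\top S_s]\,\psi_{s,u}\big)+2\sum_u\mathbb E_*\mathbb Q\big[S_0\,\psi_{0,u}(X_u)\big].\tag{3}$$

We set

$$\lambda=\beta-\kappa.$$

For the reward, let $\partial\bar J=\mathbb E_*\bar\Delta_0=\lim_n\partial J_n/n$ and

$$\sigma^2=\mathrm{Var}_*\bar\Delta_0,\qquad\gamma_0=\sum_u\mathbb E_*\eta_u\big((\psi^r_{0,u})^2\big),\qquad\gamma=\mathbb E_*\eta_0\Big(\big(\textstyle\sum_t\psi^r_{t,0}\big)^2\Big).$$

All the series converge absolutely, by (1) and (A3). None of these constants depends on $N$.

### 3.2 The threshold

We assume (A1)–(A3). In the following statements $n$ and $N$ both tend to infinity, with no relation between them other than the one indicated. The proofs are in the appendices.

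**Proposition 1 (Variance law).** *In all cases $\mathbb E\Delta_n\to\partial\bar J$. Moreover:*

*(a) If $n/N\to\tau\in[0,\infty)$, then*

$$\mathrm{Var}\,\Delta_n\ \to\ \sigma^2+\gamma_0I\,\frac{e^{\lambda\tau}-1}{\lambda},$$

*where the fraction means $\tau$ when $\lambda=0$.*

*(b) If $\lambda<0$ and $n/N\to\infty$, then $\mathrm{Var}\,\Delta_n\to\sigma^2+\gamma_0I/|\lambda|$.*

*(c) If $\lambda>0$, $\gamma_0I>0$ and $n/N\to\infty$, then $\frac Nn\log\mathrm{Var}\,\Delta_n\to\lambda$.*

Since $n$ may grow arbitrarily faster than $N$, part (c) implies that the variance diverges exponentially in $n$ for every sufficiently large fixed $N$. The bias stays small throughout.

For small $\tau$ the excess variance is about $\gamma_0In/N$, the familiar linear growth. This term does not contain $\lambda$, so an analysis that sends $N\to\infty$ first cannot see the threshold.

Two cases are always stable. If $\nabla\pi$ is small enough, then (A3) holds automatically and $\beta<1\le\kappa$. If the belief-dependent components of the action enter only the reward, then $\beta=0$. In that case Proposition 1 describes the whole transition of a path-based filter derivative from linear growth to saturation.

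Averaging over time delays the explosion by only a logarithmic factor.

**Proposition 2 (Critical horizon).** *Let $\mathcal E=\mathbb E\big(\frac1n\sum_{t\le n}\Delta_t-\partial\bar J\big)^2$. If $\lambda<0$, then $\mathcal E\to0$. If $\lambda>0$ and $\gamma I>0$, then for every $\delta>0$,*

$$\mathcal E\to0\ \text{ if }\ n\le\frac{1-\delta}{\lambda}N\log N,\qquad\mathcal E\to\infty\ \text{ if }\ n\ge\frac{1+\delta}{\lambda}N\log N.$$

### 3.3 Discounting the scores

The discount $\alpha$ is the device of Nemeth et al. (2016) and Tan et al. (2024). The next result determines how much of it the closed loop needs.

**Proposition 3 (Stabilization).** *Let $\alpha=\alpha_N\le1$ tend to $1$.*

*(a) If $N(1-\alpha_N)\to d<\infty$, then Propositions 1 and 2 hold with $\lambda-2d$ in place of $\lambda$.*

*(b) If $N(1-\alpha_N)\to\infty$, then $\mathbb E\Delta_n\to\partial\bar J$, $\mathrm{Var}\,\Delta_n\to\sigma^2$ and $\mathcal E\to0$, whatever the sign of $\lambda$.*

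For $\lambda>0$ the critical discount is thus $1-\lambda/(2N)$. The choice $\alpha_N=1-N^{-1/2}$ needs no knowledge of the constants, and recovers the mean and variance of the exact-filter estimator at a cost linear in $N$.

These results concern second moments under multinomial resampling. We do not determine almost sure growth rates, nor the behavior for $\lambda=0$ and $n\gg N$.

## 4 Two examples

Let the states be i.i.d. uniform on $[-\sqrt3,\sqrt3]$, so that they have variance $1$. The action is the gain of a phase sensor:

$$y_t=a_{t-1}x_t+V_t\pmod{2\pi}.$$

The noise has a smooth density $e^{\ell}$ on the circle, so $\mathbb E\ell'(V)=0$. Put $\mathcal I=\mathbb E\ell'(V)^2>0$, $a_0=0$ and $r(x,a)=a$, so that $\Delta_t=\dot a_t$.

Under $\mathbb Q$ the states are independent, and $S_s$ depends on the path only through $X_{s+1}$. In (3), therefore, the second sum vanishes and only $s=0$ contributes to the first.

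**An exact loop without feedback.** Add an independent, unobserved state coordinate $x'$ with the same law. Take $f=x'$ and $\pi_\theta(m)=\theta+Km$. The exact loop has $m_t=0$, $a_t=\theta$ and $H=0$ for every $K$.

Here $\psi_{t,u}=\mathbf 1_{u=t}K\chi_tx'$, and $I=\mathbb E_*\mathbb Q[S_0^2]$ does not depend on $K$. It is continuous in $\theta$ and equals $\mathcal I$ at $\theta=0$. We obtain

$$\lambda=\kappa\,(K^2I-1),\qquad\gamma_0=\gamma=K^2\kappa,\qquad\sigma^2=0.$$

The exact pathwise gradient is the constant $1$, yet the estimator explodes as soon as $K^2I>1$. No stability margin of the exact loop can therefore guarantee stability of the estimator.

**A contracting loop.** Return to one coordinate, with $f(x)=x$. Given $\Gamma\in(0,1)$, choose $\ell$ and $K>0$ with

$$K^2\mathcal I=\Gamma,\qquad K\|\ell'\|_\infty<c_0<1.$$

A close enough smoothing of $-|v|$, normalized, provides such an $\ell$. Let $\mathrm{sat}$ be a smooth function with values in $[-1,1]$ and slope in $[0,1]$, equal to the identity on $[-c_0,c_0]$. Take $\pi_\theta(m)=\theta+\varepsilon\,\mathrm{sat}(Km/\varepsilon)$ at $\theta=0$.

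The only nonzero response is $H_{t,t-1}$, and $|H_{t,t-1}|\le K\|\ell'\|_\infty+O(\varepsilon)$. For small $\varepsilon$, the exact loop thus contracts along every sample path. Its stationary version has $a_t=0$, $\chi_t=1$ and

$$H_{t,t-1}=-K\ell'(V_t),\qquad S_s=-\ell'(V_{s+1})X_{s+1},\qquad\psi_{t,u}(x)=KR_{t,u}\,x.$$

Since $\mathbb E_*R_{t,u}^2=\Gamma^{t-u}$, summing geometric series gives

$$\kappa=1,\quad I=\frac{\mathcal I}{1-\Gamma},\quad\beta=\sigma^2=\frac{\Gamma}{1-\Gamma},\quad\gamma_0=\gamma=\frac{K^2}{1-\Gamma},\quad\lambda=\frac{2\Gamma-1}{1-\Gamma}.$$

The exact loop is stable for all $\Gamma<1$, but **the threshold of the estimator is $\Gamma=1/2$**. Even below it, the limits in $n$ and $N$ do not commute: the variance tends to $\Gamma/(1-\Gamma)$ when $n\ll N$ and to $2\Gamma/(1-2\Gamma)$ when $n\gg N$.

Reading the features after resampling lowers the threshold further.

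**Proposition 4 (Original read-out).** *In the second example, let $\Delta_n$ be computed by the limit $h\to0$ of Algorithm 3 of Coquelin et al. (2008), with multinomial resampling. Fix $\Gamma\ne1/3$ and then $\varepsilon$ small enough. There are constants $c,C>0$ such that, for all large $N$:*

- *if $\Gamma<1/3$, then $\mathrm{Var}\,\Delta_n\le C$ for all $n$;*
- *if $\Gamma>1/3$, then $\mathrm{Var}\,\Delta_n\ge c\,e^{cn/N}$ for all $n\ge N$.*

## A Proof of Proposition 1

We allow any sequence $\alpha=\alpha_N\le1$ tending to $1$, and take $N$ large.

Let $\mathcal F_t$ contain the records, labelled particle positions and indices up to time $t$. Let $\mathcal W$ contain the records and labelled positions at all times, but no indices. Put $\mathcal G_t=\mathcal W\vee\mathcal F_t$.

We write $\|\cdot\|$ for the $L^2$ norm and $\langle\phi\rangle=\frac1N\sum_i\phi^i$, identifying a function with its values at the particles. A **local** function $\Phi_t$ is a fixed continuous function of $W_{t-L},\dots,W_{t+L}$ for some $L$, and possibly of a state $x$. A **quasi-local** function is a uniform limit of local ones.

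### A.1 Ergodicity of the records

**Lemma 1.** *The exact loop has a unique stationary law. For every local function $\Phi$ of the records, the PF satisfies*

$$\lim_{L\to\infty}\ \limsup_{N\to\infty}\ \sup_s\big\|\mathbb E[\Phi_{s+L}\mid\mathcal F_s]-\mathbb E_*\Phi_0\big\|_\infty=0.$$

*Proof.* Join two initial pairs $(x_0,b_0)$ by a segment. Run the exact loops along it with common noises, and differentiate along the segment.

First keep the actions fixed. The derivatives of $x_t$ and $y_t$ are $O(\rho^t)$, and the density of $\eta_1$ has a bounded logarithmic derivative. The derivative of $b_t(\phi)$ is then a sum over $u\le t$ of $\mathbb Q_t$-covariances between $\phi(X_t)$ and functions of $X_u$ of size $O(\rho^u)$. By (1), it is exponentially small.

Now let the actions respond. Their derivatives are obtained by applying $R$ to this exponentially small input, so they are exponentially small in $L^2$ by (A3). The same follows for $x_t$, and for $\eta_t(\phi)$ with $\phi\in C^1$, since their responses to $a_s$ are $O(\rho^{t-s})$ as in (2).

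Any two runs therefore merge in probability, uniformly in their starting points. The record chain is Feller on a compact space. Hence it has a unique invariant law, and expectations of continuous functions converge uniformly to their stationary values.

The records of the PF also form a Markov chain with respect to $(\mathcal F_t)$. Its transition differs from the exact one only in replacing $\eta_{t+1}$ by the empirical law of $N$ independent samples from it. This replacement has vanishing expected Wasserstein error, uniformly in the sampled law. By uniform continuity and induction, expectations of continuous functions of a fixed number of steps converge to their exact-loop values, uniformly in the initial record. The claim follows. $\square$

### A.2 The genealogy given the positions

The weights and actions are $\mathcal W$-measurable. In the joint density of a run, the index $k_t^i$ appears only through the factor $w_{t-1}^{j}p(x_{t-1}^{j},a_{t-1},x_t^i)$ with $j=k_t^i$. So, given $\mathcal W$, the indices are independent, and

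$$\mathbb P(k_t^i=j\mid\mathcal W)=B_t(i,j):=B_t(x_t^i,x_{t-1}^j)/N.$$

This conditioning is used without feedback by Del Moral et al. (2016) and Koskela et al. (2024). It remains valid here because the feedback acts only through the records.

Write $B_{t,s}=B_t\cdots B_{s+1}$ and $q_t^i=\chi_t(x_t^i)/N$. Then $q_tB_t=q_{t-1}$, and (1) gives

$$B_{t,s}(i,j)=q_s^j\big(1+O(\rho^{t-s})\big)\qquad(s<t).\tag{4}$$

Given $\mathcal W$, the ancestral line of a particle drawn from $w_t$ has law $\mathbb Q_t$. The line of a particle drawn from $q_t$ has law $\mathbb Q$.

**Lemma 2.** *Let $\Psi^i$ be a $\mathcal G_s$-measurable function evaluated on the ancestral line of particle $i$ from time $t$ back to time $s$. Suppose that $|\Psi^i|\le c^j$ when this line ends at $j$, where the vector $c$ is $\mathcal G_s$-measurable. Then*

$$\mathrm{Var}(\langle\Psi\rangle\mid\mathcal G_s)\le C(t-s)\langle c^2\rangle/N.$$

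*Proof.* For $s<u\le t$, group the lines by their ancestor $j$ at time $u$. This gives $\mathbb E[\langle\Psi\rangle\mid\mathcal G_u]=\frac1N\sum_j\Psi_u^j$, where $\Psi_u^j$ is a $\mathcal G_s$-measurable function of the line of $j$. Since $\sum_iB_{t,u}(i,j)\le C$, we can bound $|\Psi_u^j|$ by $C$ times the value of $c$ at the end of that line.

Given $\mathcal G_{u-1}$, the $\Psi_u^j$ are independent. By (4), each of the $t-s$ martingale increments therefore has second moment at most $C\langle c^2\rangle/N$ given $\mathcal G_s$. $\square$

Define

$$Z_t=\mathrm{Var}_{q_t}(z_t),\qquad v_t=\frac{\mathbb EZ_t}N,\qquad\bar v_t=1+\max_{s\le t}v_s,\qquad\xi_t^i=z_{t-1}^{k_t^i}-(B_tz_{t-1})^i.$$

**From now on, $o(\cdot)$ refers to the limit $\min(t,N)\to\infty$.**

Given $\mathcal G_{t-1}$, the $\xi_t^i$ are independent and centered, with variances at most $CZ_{t-1}$. For bounded $\mathcal W$-measurable $\phi$, it follows that

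$$\|\langle\phi\,\xi_t\rangle\|^2=\tfrac1N\mathbb E\langle|\phi|^2\xi_t^2\rangle\le C\|\phi\|_\infty^2\,v_{t-1}.\tag{5}$$

Iterating $z_t=\alpha B_tz_{t-1}+\alpha\xi_t+e_t$ gives

$$\langle\phi\,z_t\rangle=\sum_{u=2}^t\alpha^{t-u}\big\langle(B_{t,u}^*\phi)(\alpha\xi_u+e_u)\big\rangle.\tag{6}$$

### A.3 The equation for the actions

Along ancestral lines, $\dot x_t^i=\sum_{s<t}P_{t,s}^i\dot a_s$ and $e_t^i=\sum_{s<t}D_{t,s}^i\dot a_s$. Apply (6) with $\phi=\varphi_{t,t}$. The action step of Algorithm 1 becomes

$$\dot a_t=\partial\pi_t+\sum_{s<t}\hat H_{t,s}\dot a_s+\sum_{u\le t}\alpha^{t-u+1}\langle\varphi_{t,u}\xi_u\rangle,$$

where

$$\hat H_{t,s}=\nabla\pi_t\sum_iw_t^i\nabla f(x_t^i)P_{t,s}^i+\sum_{s<u\le t}\alpha^{t-u}\langle\varphi_{t,u}D_{u,s}\rangle.$$

By (1), $|\hat H_{t,s}|\le C\rho^{t-s}$ on every run. Let $\hat R$ be the resolvent of $\hat H$. Both $\hat H_{t,s}$ and $\hat R_{t,s}$ are $\mathcal F_t$-measurable, and they involve no index $k_u^i$ with $u\le s$.

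**Lemma 3.** *For fixed $t-s$, $\mathbb E[|\hat R_{t,s}-R_{t,s}|^2\mid\mathcal G_s]\to0$ uniformly as $N\to\infty$. For all large $N$ and all $s\le t$,*

$$\mathbb E[|\hat R_{t,s}|^2\mid\mathcal F_s]\le C\rho^{2(t-s)}.$$

*Proof.* When $\alpha=1$, the Markov property of $\mathbb Q_t$ gives $\mathbb E[\hat H_{t,s}\mid\mathcal G_s]=H_{t,s}$. Lemma 2 and $\alpha\to1$ then give the first claim for $\hat H$. It passes to $\hat R$, which is a polynomial in finitely many bounded matrices $\hat H$.

Fix $\rho$ large enough for both (A3) and the bound on $\hat H$. The first claim and the finite-step convergence in the proof of Lemma 1 give the second claim for $t-s\le L$ and $N\ge N(L)$, with $C$ independent of $L$.

To extend it, fix $s$ and let $M_t=\sum_{s\le u\le t}\rho^{t-u}|\hat R_{u,s}|$. For $t<t'\le t+L$,

$$\hat R_{t',s}=\sum_{t<u\le t'}\hat R_{t',u}\sum_{s\le u'\le t}\hat H_{u,u'}\hat R_{u',s}.$$

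The inner sum is at most $C\rho^{u-t}M_t$. Given $\mathcal F_t$, the $L^2$ norm of $\hat R_{t',s}$ is thus at most $CL\rho^{t'-t}M_t$, and that of $M_{t+L}$ is at most $CL^2\rho^LM_t$. Choose $L$ with $CL^2\rho^L\le1/2$ and iterate. $\square$

We can now write $\dot a_t=\dot a_t'+\dot a_t''$, where

$$\dot a_t'=\sum_{s\le t}\hat R_{t,s}\partial\pi_s,\qquad\dot a_t''=\sum_{u\le s\le t}\alpha^{s-u+1}\hat R_{t,s}\langle\varphi_{s,u}\xi_u\rangle.\tag{7}$$

The bracket is $\mathcal F_s$-measurable. By (1), (5) and Lemma 3, the $(u,s)$ term of $\dot a_t''$ has norm at most $C\rho^{t-u}\sqrt{\bar v_u}$. It also has mean zero given $\mathcal G_{u-1}$, because $\mathbb E[\hat R_{t,s}\mid\mathcal G_s]$ is $\mathcal W$-measurable.

Summing these bounds, and then using (1) and (6), we get

$$\|\dot a_t\|+\big\|\max_i|e_{t+1}^i|\big\|\le C\sqrt{\bar v_t},\qquad\|\langle\phi\,z_t\rangle\|\le C\|\phi\|_\infty\sqrt{\bar v_t}\tag{8}$$

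for every $\mathcal W$-measurable $\phi$ with $\eta_t(\phi)=0$. Truncating (7) and using the first claim of Lemma 3 gives, for fixed $L$,

$$\begin{aligned}\Big\|\dot a_t'-\sum_{s=t-L}^tR_{t,s}\partial\pi_s\Big\|&\le C\rho^L+o(1),\\ \Big\|\dot a_t''-\sum_{u=t-L}^t\langle\psi_{t,u}\xi_u\rangle\Big\|&\le\big(C\rho^L+o(1)\big)\sqrt{\bar v_t}.\end{aligned}\tag{9}$$

### A.4 The balance of the score variance

In averages under $q_t$, quantities from earlier times are read along ancestral lines. With this convention,

$$Z_t=\alpha^2\mathrm{Var}_{q_t}(z_{t-1})+\mathrm{Cov}_{q_t}(e_t,\ z_t+\alpha z_{t-1}).$$

Since $q_tB_t=q_{t-1}$, the variance on the right has expectation exactly $\mathbb EZ_{t-1}-\frac1N\mathbb E\langle\chi_t^2\xi_t^2\rangle$. Put $\omega_0=1$ and $\omega_j=2$ for $j\ge1$. Expanding the covariance yields

$$N(v_t-\alpha^2v_{t-1})=-\frac{\alpha^2}N\mathbb E\langle\chi_t^2\xi_t^2\rangle+\sum_{s<t}\Theta_{t,s},\tag{10}$$

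$$\Theta_{t,s}=\mathbb E\,\mathrm{Cov}_{q_t}\Big(D_{t,s}\dot a_s,\ 2\alpha^{t-s}z_s+\sum_{s<u\le t}\omega_{t-u}\alpha^{t-u}e_u\Big).$$

For a path functional $\Psi$, write $\Pi_u\Psi(x)=\chi_u(x)\,\mathbb Q[\Psi\mid X_u=x]$. For $u\le s$, the function $\Pi_u\tilde D_{t,s}=B_{s,u}^*\Pi_s\tilde D_{t,s}$ has $\eta_u$-mean zero and is bounded by $C\rho^{t-u}$. At fixed lags it is quasi-local.

Let $\tilde z_s=z_s-q_s(z_s)$. Then

$$\mathrm{Cov}_{q_t}(D_{t,s},z_s)=q_t(\tilde D_{t,s}\tilde z_s)-q_t(\tilde D_{t,s})\,q_t(\tilde z_s).$$

Given $\mathcal G_s$, the first term has mean $\langle z_s\Pi_s\tilde D_{t,s}\rangle$. Both factors of the second term are centered, so Lemma 2 bounds its conditional mean by $C\rho^{t-s}\sqrt{Z_s}/N$. Since $\dot a_s$ is $\mathcal G_s$-measurable,

$$\begin{aligned}\Theta_{t,s}={}&2\alpha^{t-s}\mathbb E\big[\langle z_s\Pi_s\tilde D_{t,s}\rangle\dot a_s\big]\\&+\sum_{s<u\le t}\omega_{t-u}\alpha^{t-u}\,\mathbb E\,\mathrm{Cov}_{q_t}(D_{t,s}\dot a_s,e_u)+O\big(\rho^{t-s}\bar v_s/\sqrt N\big).\end{aligned}\tag{11}$$

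By (8), $|\Theta_{t,s}|\le C\rho^{t-s}\bar v_{t-1}$. Hence

$$|v_t-\alpha^2v_{t-1}|\le C\bar v_{t-1}/N.\tag{12}$$

In particular $\bar v_t\le(1+C/N)\bar v_{t-1}$, and $v_{t+j}=v_t+o(\bar v_t)$ for every fixed integer $j$.

### A.5 Averaging

The score variance moves slowly while the records mix quickly. The next lemma separates the two, using second moments only.

**Lemma 4.** *For every quasi-local function $\phi_t(x)$,*

$$\tfrac1N\mathbb E\langle\phi_t\xi_t^2\rangle=v_t\,\mathbb E_*\eta_0(\phi_0)+o(\bar v_t).$$

*Proof.* By (5) we may assume that $\phi$ is local. Fix a large $L$ and put $s=t-2L$. Let $z'^j$ be the value of $\tilde z_s$ at the ancestor of particle $j$ of generation $t-1$. Define $\xi_t'$ as $\xi_t$, with $z'$ in place of $z_{t-1}$.

The difference $\xi_t-\alpha^{2L-1}\xi_t'$ is bounded by $2\sum_{s<u<t}\max_i|e_u^i|$, whose norm is $O(L\sqrt{\bar v_t})$. Since $\mathbb E\langle\xi_t^2\rangle\le CN\bar v_t$, replacing $\xi_t$ by $\xi_t'$ in the statement costs $o(\bar v_t)$. Now

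$$\mathbb E[(\xi_t'^i)^2\mid\mathcal G_s]=(B_{t,s}\tilde z_s^2)^i-\mathbb E\big[((B_tz')^i)^2\mid\mathcal G_s\big].$$

By (4), the first term is $(1+O(\rho^L))Z_s$, and $(B_tz')^i$ has conditional mean $O(\rho^L\sqrt{Z_s})$. By Lemma 2, its conditional variance is $O(LZ_s/N)$. Therefore

$$\tfrac1N\mathbb E\langle\phi_t\xi_t^2\rangle=\tfrac1N\mathbb E[\eta_t(\phi_t)Z_s]+\big(O(\rho^L)+o(1)\big)\bar v_t.$$

Let $Z_s'$ be the variance of $z_s$ under the weights $B_{s+L,s}(1,\cdot)$. It is $\mathcal F_{s+L}$-measurable. A variance is a minimum of second moments, so (4) gives $Z_s'=(1+O(\rho^L))Z_s$. Replace $Z_s$ by $Z_s'$, condition on $\mathcal F_{s+L}$ and apply Lemma 1. Finally use $v_s=v_t+o(\bar v_t)$ and let $L\to\infty$. $\square$

Given $\mathcal W$, all the $\xi_u^i$ are centered and mutually orthogonal. Insert (9), apply Lemmas 1 and 4, and let $L\to\infty$. For times $s,s',u$ at fixed distances from $t$, a quasi-local matrix $\Phi_t$ and a quasi-local row vector $\phi_t(x)$, this gives

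$$\mathbb E[\dot a_s^\top\Phi_t\dot a_{s'}]=\mathbb E_*[\bar a_s^\top\Phi_t\bar a_{s'}]+v_t\sum_{u'}\mathbb E_*\eta_{u'}(\psi_{s,u'}^\top\Phi_t\psi_{s',u'})+o(\bar v_t),\tag{13}$$

$$\mathbb E[\langle\phi_t\xi_u\rangle\dot a_s]=v_t\,\mathbb E_*\eta_u(\phi_t\psi_{s,u})+o(\bar v_t).\tag{14}$$

**Lemma 5.** $\ N(v_t-\alpha^2v_{t-1})=I+\lambda v_{t-1}+o(\bar v_{t-1})$.

*Proof.* By Lemma 4, the first term on the right of (10) is $-\kappa v_t+o(\bar v_t)$.

In (11), expand $\langle z_s\Pi_s\tilde D_{t,s}\rangle$ by (6), and write $e_u=\sum_{s'<u}D_{u,s'}\dot a_{s'}$. The terms containing $\xi_u$ are bounded by $C\rho^{t-u}\bar v_t$. The other terms are bounded by $C\rho^{t-s}\rho^{(s-u)_+}\rho^{u-s'}\bar v_t$. These bounds are summable, so we may work at fixed lags and replace the powers of $\alpha$ by $1$.

Each of the other terms has the form $\omega_{t-u}\mathbb E[\dot a_s^\top\Xi\,\dot a_{s'}]$, where

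$$\Xi=\langle(\Pi_u\tilde D_{t,s})^\top D_{u,s'}\rangle\ \text{ if }u\le s,\qquad\Xi=\mathrm{Cov}_{q_t}(D_{t,s}^\top,D_{u,s'})\ \text{ if }u>s.$$

By Lemma 2 and the Markov property of $\mathbb Q$, the matrix $\Xi$ is within $O(N^{-1/2})$ of $\mathbb Q[\tilde D_{t,s}^\top\tilde D_{u,s'}]$, in $L^2$ conditionally on $\mathcal G_{s\wedge s'}$. One of $\dot a_s,\dot a_{s'}$ is measurable for this $\sigma$-field. By Cauchy–Schwarz and (8), substituting for $\Xi$ costs $O(\bar v_t/\sqrt N)$. Thus

$$\begin{aligned}\sum_{s<t}\Theta_{t,s}={}&\sum_{s<t}\ \sum_{s'<u\le t}\omega_{t-u}\,\mathbb E\big[\dot a_s^\top\mathbb Q[\tilde D_{t,s}^\top\tilde D_{u,s'}]\,\dot a_{s'}\big]\\&+2\sum_{u\le s<t}\mathbb E\big[\langle\xi_u\Pi_u\tilde D_{t,s}\rangle\dot a_s\big]+o(\bar v_t).\end{aligned}$$

Apply (13) and (14). The resulting stationary terms in the first line are invariant under time shifts and under the exchange $(t,s)\leftrightarrow(u,s')$. So the sum over $u\le t$ with weights $\omega_{t-u}$ equals the unweighted sum over $u\in\mathbb Z$.

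In both lines, shift $s$ to $0$ and sum over $t>0$. In the first line, also sum over $u>s'$. These sums produce $S_0$ and $S_{s'}$, and the total is $I+\beta v_t+o(\bar v_t)$. Finally (12) lets us replace $t$ by $t-1$. $\square$

### A.6 Conclusion

Take $\alpha=1$ and $\delta>0$. By Lemma 5 there is $t_0$ such that, for $t>t_0$ and large $N$,

$$\big|N(v_t-v_{t-1})-I-\lambda v_{t-1}\big|\le\delta\,\bar v_{t-1}.\tag{15}$$

For $t\le t_0$, (12) gives $v_t=O(1/N)$. Let $v_t^0=I\big((1+\lambda/N)^t-1\big)/\lambda$ be the solution of the recursion without error.

*Bounded $t/N$.* Here (12) bounds $\bar v_t$, and Gronwall's inequality gives $v_t-v_t^0=O(\delta+1/N)$.

*The case $\lambda<0$.* Summing (15) gives $|v_t-v_t^0|\le O(1/N)+\delta\bar v_t/|\lambda|$ for all $t$. For $\delta<|\lambda|/2$ this bounds $\bar v_t$. Hence $v_t-v_t^0\to0$ uniformly in $t$.

*The case $\lambda>0$, $I>0$.* Take $\delta<\min(I/4,\lambda)$. Induction shows that $v_t$ increases after $t_0$, that $\bar v_t\le2+v_t$, and that

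$$I/2+(\lambda-\delta)v_{t-1}\le N(v_t-v_{t-1})\le2I+(\lambda+\delta)v_{t-1}.$$

Hence $\frac Nt\log v_t\to\lambda$ when $t/N\to\infty$.

It remains to pass to the reward. Split $\Delta_t=\sum_{s\le t}T_{t,s}\dot a_s$ as $\Delta_t'+\Delta_t''$ according to (7). We have $\mathbb E[\Delta_t''\mid\mathcal W]=0$ exactly, while (9) and Lemma 1 give $\mathbb E\Delta_t'\to\partial\bar J$. This proves the claim about the mean. By (13) and the exponential decay of $T_{t,s}$,

$$\mathrm{Var}\,\Delta_t=\sigma^2+\gamma_0v_t+o(\bar v_t).\tag{16}$$

The three cases above now give (a), (b) and (c). $\square$

## B Proof of Proposition 2

By (9), $\Delta_t'$ is approximated in $L^2$ by local functions of the records. By Lemma 1, these have small covariances at large lags. Hence $\frac1n\sum_{t\le n}\Delta_t'\to\partial\bar J$ in $L^2$.

For $j\ge0$, expand $\Delta_{t+j}''$ using (7). The terms with $u>t$ have mean zero given $\mathcal G_t$, and the others have total norm at most $C\rho^j\sqrt{\bar v_t}$. Therefore

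$$|\mathbb E\Delta_t''\Delta_{t+j}''|\le C\rho^j\bar v_t.$$

For fixed $j$, (9) and Lemma 4 give

$$\mathbb E\Delta_t''\Delta_{t+j}''=v_t\sum_u\mathbb E_*\eta_u(\psi^r_{0,u}\psi^r_{j,u})+o(\bar v_t).$$

By stationarity, the coefficients of $v_t$ sum over $j\in\mathbb Z$ to $\gamma$. Boundary terms are $O(\bar v_n)$, and (12) implies $\sum_{t\le n}\bar v_t\ge\min(n,N)\,\bar v_n/C$. It follows that

$$\mathbb E\Big(\sum_{t\le n}\Delta_t''\Big)^2=\gamma\sum_{t\le n}v_t+o\Big(\sum_{t\le n}\bar v_t\Big).\tag{17}$$

So $\mathcal E\to0$ whenever $\bar v_n/n\to0$. By Section A.6, this holds if $\lambda<0$ or if $n/N$ stays bounded.

By passing to subsequences, it remains to treat $\lambda>0$, $\gamma I>0$ and $\tau=n/N\to\infty$. Then $\bar v_n=e^{(\lambda+o(1))\tau}$.

If $\lambda\tau\le(1-\delta)\log N$, then $\bar v_n\le N^{1-\delta+o(1)}=o(n)$, and $\mathcal E\to0$.

If $\lambda\tau\ge(1+\delta)\log N$, use $v_t\ge\bar v_t-2$. The right side of (17), divided by $n^2$, is then at least

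$$\frac{N\bar v_n}{Cn^2}=\frac{e^{(\lambda+o(1))\tau}}{CN\tau^2}\to\infty.\qquad\square$$

## C Proof of Proposition 3

Lemma 5, the convergence of the mean, and equations (12), (16) and (17) hold for every sequence $\alpha_N\to1$.

In case (a), $N(1-\alpha^2)\to2d$. So (15) holds with $\lambda-2d$ in place of $\lambda$, and the rest of the argument is unchanged.

In case (b), iterating (12) gives

$$v_t\le\frac{C\bar v_t}{N(1-\alpha^2)}.$$

Hence $\sup_tv_t\to0$, and (16) and (17) complete the proof. $\square$

## D Proof of Proposition 4

Here $Z_t$ denotes the empirical variance of the scores after resampling. Put $v_t=\mathbb EZ_t/N$ and $A_t=\mathbb E\dot a_t^2$. Write $\mathbb E_t$ for expectation given the run up to the choice of $a_t$.

At the next step, particle $j$ receives a fresh position $x^j$, a weight $w^j$, a score increment $D^j\dot a_t$ and a number of offspring $n_j$, where

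$$D^j=(x_{t+1}-x^j)\,\ell'\big(V_{t+1}+a_t(x_{t+1}-x^j)\big).$$

These variables are exchangeable in $j$, and their law depends on the past only through $a_t$. Set

$$m=\frac1N\sum_jn_jx^j,\qquad\zeta^j=\nabla\pi_0(m)\frac{n_j}N(x^j-m),\qquad H=\sum_j\zeta^jD^j,$$

where $\nabla\pi_0$ is here the slope of the policy at $\theta=0$. Then $\dot a_{t+1}=1+H\dot a_t+\sum_j\zeta^jz_t^j$.

The vectors $(\zeta^j)$ and $\big(w^j(D^j-\sum_iw^iD^i)\big)$ are exchangeable with sum zero, and $H$ is symmetric in the particles. So the terms linear in the scores have mean zero, and we obtain the exact identities

$$\mathbb E_tZ_{t+1}=\Big(1-\mathbb E_t\sum_j(w^j)^2\Big)Z_t+\frac{N-1}N\,\mathbb E_t[\mathrm{Var}_w(D)]\,\dot a_t^2,$$

$$\mathbb E_t\dot a_{t+1}^2=\mathbb E_t(1+H\dot a_t)^2+\frac N{N-1}\,\mathbb E_t\Big[\sum_j(\zeta^j)^2\Big]Z_t.\tag{18}$$

We estimate the coefficients uniformly in $|a_t|\le\varepsilon$. First, $Nw^j=1+O(\varepsilon)$. As $N\to\infty$, $m$ converges in probability to the posterior mean, which is $-a_t\ell'(V_{t+1})+O(\varepsilon^2)$. Since $K\|\ell'\|_\infty<c_0$, the slope $\nabla\pi_0(m)$ equals $K$ with probability tending to one.

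The bounded variables $H$ and $\mathrm{Var}_w(D)$ converge in probability to $-K\ell'(V_{t+1})+O(\varepsilon)$ and $\ell'(V_{t+1})^2+O(\varepsilon)$. Given the weights, each $n_j$ has a bounded fourth moment and second moment $2+O(\varepsilon+1/N)$. Using $2|\dot a_t|\le1+\dot a_t^2$ for the term linear in $H$, we get for large $N$

$$N(v_{t+1}-v_t)=-(1+O(\varepsilon))v_t+(\mathcal I+O(\varepsilon))A_t,$$

$$A_{t+1}=1+O(\varepsilon)+(\Gamma+O(\varepsilon))A_t+(2K^2+O(\varepsilon))v_t.$$

Choose $c_1$ strictly between $1/(2K^2)$ and $\mathcal I/(1-\Gamma)$. These two numbers differ because $\Gamma\ne1/3$. With $Y_t=v_t+c_1A_t/N$,

$$N(Y_{t+1}-Y_t)=c_1+O(\varepsilon)+\big(2c_1K^2-1+O(\varepsilon)\big)v_t+\big(\mathcal I-c_1(1-\Gamma)+O(\varepsilon)\big)A_t.$$

For small $\varepsilon$, the coefficients of $v_t$ and $A_t$ both have the sign of $3\Gamma-1$.

If $\Gamma<1/3$, then $N(Y_{t+1}-Y_t)\le C-cY_t$. So $v_t$ is bounded, and the recursion for $A_t$ shows that $A_t$ is bounded too.

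If $\Gamma>1/3$, then $N(Y_{t+1}-Y_t)\ge c(1+Y_t)$, so $1+Y_t\ge(1+c/N)^{t-1}$. The recursion for $v_t$ gives $v_{t+1}\ge cY_t$. The last term of (18) is part of the conditional variance, so $\mathrm{Var}\,\dot a_{t+2}\ge K^2v_{t+1}$. This gives the lower bound. $\square$
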